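# Tensor Decomposition of Convolution Kernels and Even-Order Tensors up to the Flattening Limit

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tensorized federated learning stores each convolution kernel as a sum of rank-one terms, and a server that averages composed kernels has to find such terms again. The ranks in use can exceed twice the number $n$ of channels, which is where known guarantees for $3\times3$ windows end. In this paper, we give a deterministic algorithm that decomposes a generic $k\times k\times n\times n$ kernel up to rank $(k-\frac12)n-k$, in time polynomial in $n$ for fixed $k$. The same analysis gives polynomial time up to rank $(1-\varepsilon)\sqrt D$ for generic even-order tensors with equal sides and $D$ entries. It also finds planted rank-one matrices in a subspace up to any fixed fraction of the identifiability threshold, which was previously known only under a conjecture. Finally, we prove a matching barrier: at fixed even order, no linear flattening improves on the ordinary unfolding by a constant factor.

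## I. Introduction

Deep networks are expensive to transmit, and the CANDECOMP/PARAFAC (CP) decomposition is a standard way to shrink their convolutional layers [2]. Wang et al. [1] built the personalized federated learning framework TDPFed on it. Their server either aggregates factor matrices (AFM) or aggregates composed tensors (ACT). The second strategy must turn the averaged kernel back into factor matrices. They give no guarantee for this step, and they find ACT much less accurate on their convolutional network.

The first challenge is the shape of the kernels. The largest layer in [1] has a $3\times3$ window, $n=256$ input and output channels, and rank 569 at compression rate 2. Even if the kernel has exactly this rank, no guarantee known to us applies. Methods that treat it as an $n\times n\times9$ tensor stop below $2n=512$. Methods that search for rank-one matrices in one unfolding stop at $2(n-1)=510$, because spurious solutions appear above that rank.

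The second challenge is the cost for larger windows. An unfolding of a $k\times k\times n\times n$ kernel has rank up to $kn$. When $k$ grows with $n$, polynomial time has been proved only up to about half of this rank. The known barriers also leave room for a better flattening to reach several times $kn$.

In this work, we address both challenges. The main contributions are as follows.

1) We couple two unfoldings through the channel vector that they share. This decomposes generic $3\times3$ kernels up to rank $\lfloor 5n/2\rfloor-2$. Our results cover every convolutional layer of [1] at compression rate 2.

2) We prove that linear algebra in degree $O(1/\varepsilon)$ reaches a $1-\varepsilon$ fraction of the unfolding rank for large even-order tensors with equal sides. The same argument makes the conditional polynomial-time result of Telen and Vannieuwenhoven [10] unconditional.

3) We prove that no linear flattening, whatever its size, certifies rank above $(1+o(1))k^t$ for tensors of side $k$ and fixed order $2t$. With 2), this determines the asymptotic threshold of flattening-based decomposition at every even order.

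Section II reviews related works, and Section III sets up the problem. Sections IV and V present the equations and the algorithm. Section VI states the guarantees, Section VII applies them to the layers of [1], and Section VIII concludes. All proofs are in the Appendix.

## II. Related Works

Simultaneous diagonalization decomposes generic $n\times n\times p$ tensors up to rank $n$ [3]. Koiran [4] reached $4n/3$. Kothari, Moitra and Wein [5] reached $(2-\varepsilon)n$ with Koszul–Young flattenings, so at order three a better flattening doubles the accessible rank.

At order four, the usual route is to find the rank-one matrices in a subspace of $n\times k$ matrices, following De Lathauwer [6]. For $n,k\ge3$, generic planted solutions are identifiable over $\mathbb C$ exactly up to dimension $(n-1)(k-1)$ [12]. Johnston, Lovitz and Vijayaraghavan [7] proved polynomial time up to a quarter of this threshold. Dastidar, Weicht and Wein [8] raised the fraction to $1/2$ and showed that the same algorithm fails beyond $1/\sqrt2$. For subspaces with no planted element, Derksen et al. [11] certify the absence of solutions at any fixed fraction.

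Higher-degree algorithms were proposed by Domanov and De Lathauwer [9] and by Telen and Vannieuwenhoven [10]. The latter conjectured which degree suffices, and showed that their conjecture gives polynomial time at any fixed fraction of the threshold. With one unfolding, our algorithm is essentially theirs. We prove the polynomial-time conclusion, though not the conjecture in its exact form.

Several of our tools have precedents. Coupled decompositions were studied by Sørensen and De Lathauwer [13]. Lemma 1 extends the trisecant lemma [14] to coupled unfoldings. Lemma 2 uses the Koszul computation behind multigraded resultants [10], [15], [16]. The splitting of one mode in Lemma 3 is in the spirit of Abo, Ottaviani and Peterson [17].

On the negative side, Efremenko, Garg, Oliveira and Wigderson [18] showed that linear flattenings of order-$N$ tensors of side $k$ cannot certify rank above $2^Nk^{\lfloor N/2\rfloor}$; see also [19]. We start from their decomposition lemma and reduce the leading constant to its optimal value 1 for even $N$. For random symmetric tensors, Wein [20] gives low-degree evidence of hardness well above $k^{N/2}$, and [21] passes that scale with superpolynomial time.

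## III. Preliminaries & System Model

### A. Preliminaries

Let $\mathbb F$ be $\mathbb Q$, $\mathbb R$ or $\mathbb C$, and let $\circ$ denote the outer product. For a tensor $\mathcal W\in\mathbb F^{I_1\times\dots\times I_N}$ and a set $S$ of modes, put $D_S=\prod_{i\in S}I_i$ and $D=\prod_iI_i$.

The *$S$-unfolding* arranges $\mathcal W$ as a $D_S\times(D/D_S)$ matrix. A *linear flattening* is any linear map from tensors to matrices. A property holds *generically* if it holds outside the zero set of a nonzero polynomial. It then holds almost surely for real factors drawn from any density.

### B. System Model

The server holds a sum $\mathcal W$ of $R$ rank-one tensors and wants those terms. We group the modes as follows.

- **Hub.** A set $H$ of modes, with $n=D_H$. The vector $a_r\in\mathbb F^n$ is the outer product of the factors of term $r$ in these modes.
- **Arms.** $J\ge1$ modes outside $H$, each of size $k\ge2$, with factors $x_r^{(1)},\dots,x_r^{(J)}$.

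Writing $b_r$ for the product of the remaining factors, we have
$$\mathcal W=\sum_{r=1}^R a_r\circ x_r^{(1)}\circ\dots\circ x_r^{(J)}\circ b_r. \tag{1}$$
For a convolution kernel, the hub is one channel mode, the arms are the two spatial modes, and $b_r$ lies in the other channel mode.

## IV. Proposed Coupled Unfolding Framework

### A. Coupled Equations

Define
$$\mathcal L_j=\operatorname{span}\{a_r\circ x_r^{(j)}:r\le R\}\subseteq\mathbb F^{n\times k}.$$
Under the assumptions below, $\mathcal L_j$ is the column space of the unfolding whose rows are indexed by the hub and arm $j$. Let $\mathcal F_j$ be the space of linear forms vanishing on $\mathcal L_j$, viewed as bilinear forms in $(a,x^{(j)})$. Every term of (1) solves
$$f(a,x^{(j)})=0\qquad\text{for all }f\in\mathcal F_j,\quad j=1,\dots,J. \tag{2}$$
We write $Z$ for the solution scheme of (2) in the complex variety $\mathbb P^{n-1}\times(\mathbb P^{k-1})^J$. One arm alone may admit infinitely many vectors $a$, but a solution must satisfy all arms at once.

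### B. Linearization

Fix a level $\ell\ge2$ and put $s_\ell=\binom{k+\ell-1}{\ell}$. Let $\mathcal P_\ell$ be the space of polynomials that are linear in $a$ and homogeneous of degree $\ell$ in each $x^{(j)}$. Its dimension is $ns_\ell^J$. Define
$$\mathcal N_\ell=\{\varphi\in\mathcal P_\ell^*:\ \varphi(gf)=0\text{ for all }j,\ f\in\mathcal F_j,\text{ and monomials }g\text{ with }gf\in\mathcal P_\ell\}. \tag{3}$$
This is the null space of an explicit matrix. It contains the functional $\mathrm{ev}_r$ that evaluates a polynomial at $(a_r,x_r^{(1)},\dots,x_r^{(J)})$.

The multipliers $g$ never involve $a$. This allows a proof for small hubs to be copied to large ones without raising the level.

## V. Decomposition Strategy

Put $h=(x_1^{(1)})^{\ell-2}\prod_{j\ge2}(x_1^{(j)})^\ell$, where subscripts on variables denote coordinates. For $u=1,2$, let $\pi_u(\varphi)$ be the $n\times k$ matrix with entries $\varphi(a_i\,x_s^{(1)}x_u^{(1)}h)$. Then
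$$\pi_u(\mathrm{ev}_r)=x_{r,u}^{(1)}\,h(x_r)\;a_r\circ x_r^{(1)}. \tag{4}$$
Hence, if the $\mathrm{ev}_r$ span $\mathcal N_\ell$, one eigenvalue problem separates them.

**Algorithm 1: Coupled Unfolding Decomposition**

*Input:* $\mathcal W$, the hub, the arms and the level $\ell$.

1. Compute each $\mathcal F_j$ as the left null space of the corresponding unfolding.
2. Compute $\mathcal N_\ell$ from (3).
3. Find the operator $M$ on $\mathcal N_\ell$ with $\pi_1M=\pi_2$, and compute its eigenvectors.
4. Read $a_r$ and the $x_r^{(j)}$, up to scale, from the values of each eigenvector on monomials.
5. Solve the linear system (1) for the $b_r$, and split $a_r$ and $b_r$ into their factors.

## VI. Recovery Analysis

We first state the assumptions, then the intermediate lemmas, and then the main results. A *box* is a product of index subsets, one for each hub mode. Define the capacity of a box with $m$ elements by
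$$c(m)=k(m-1)-\lceil m/J\rceil+1 .$$

**Assumption 1** (Generic factors). The factor matrices of (1) are generic.

**Assumption 2** (Enough columns). $R\le D/(nk)$.

**Assumption 3** (Enough capacity). The hub indices can be partitioned into boxes of sizes $n_1,\dots,n_q\le J\ell$ such that $R\le R^*:=\sum_ic(n_i)$.

The boxes are used only in the proof. Neither the tensor nor the algorithm has any block structure. The following lemmas are proved in Appendices B–D.

**Lemma 1.** *Let $n\ge2$ and $R=c(n)$. Suppose that every set of at most $n$ of the vectors $a_r$ is linearly independent. For generic arm vectors, $\dim\mathcal L_j=R$ for all $j$, and $Z$ consists of the $R$ true points, each reduced.*

**Lemma 2.** *Let $n\ge2$, and let the $\mathcal L_j$ be any subspaces of codimension at most $\ell+k-1$. If $Z$ is finite, then $\dim\mathcal N_\ell$ equals the length of $Z$.*

**Lemma 3.** *Under Assumptions 1 and 3, $\dim\mathcal L_j=R$ for all $j$, and $\mathrm{ev}_1,\dots,\mathrm{ev}_R$ is a basis of $\mathcal N_\ell$.*

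**Theorem 1** (Recovery). *Under Assumptions 1–3, the tensor $\mathcal W$ has rank $R$, its $R$ rank-one terms are unique, and Algorithm 1 returns them. The algorithm uses $\operatorname{poly}(D,ns_\ell^J)$ field operations and one $R\times R$ eigendecomposition. For rational factors, its bit complexity is polynomial in $ns_\ell^J$ and the input length.*

*Proof.* See Appendix E.

**Corollary 1.** *Algorithm 1 decomposes generic tensors in the following ranges.*

*(a) Kernels of size $k\times k\times n\times m$, whenever $R\le km$ and*
$$R\le kn-\Big\lceil\frac n2\Big\rceil-(k-1)\Big\lceil\frac n{2\ell}\Big\rceil. \tag{5}$$
*For fixed $k$, the level $\ell=\max(2,\lceil n/2\rceil)$ runs in polynomial time, and (5) becomes $R\le\lfloor(k-\frac12)n\rfloor-k+1$.*

*(b) Tensors of side $k\ge2$ and order $2t\ge4$, whenever $R\le(1-\varepsilon)k^t$ and $k^t\ge C_\varepsilon$. Here $0<\varepsilon<1$, and the cost is $C_\varepsilon D^{O(1)}k^{O(1/\varepsilon)}$.*

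*(c) Tensors of size $n\times k\times m$, whenever $R\le m$ and*
$$R\le(1-1/\ell)(n-1)(k-1). \tag{6}$$
*More generally, let (6) hold and let $\mathcal L_1$ be spanned by $s$ generic rank-one matrices and $R-s$ generic matrices. Then Steps 2–4 return exactly the $s$ planted matrices up to scale, at cost $\operatorname{poly}(nk^\ell)$.*

*Proof.* See Appendix F.

The next proposition shows that this analysis of the algorithm is nearly exact.

**Proposition 1.** *Let Assumptions 1 and 2 hold, and let $R\le kn$.*

*(a) If $\dim\mathcal N_\ell=R$, then*
$$R\Big(1-\frac1{Js_{\ell-1}s_\ell^{J-1}}\Big)\le n\Big(k-\frac1J-\frac{k-1}{J\ell}\Big).$$

*(b) If $J(kn-R)<n-1+J(k-1)$, then (2) has infinitely many solutions, and $\dim\mathcal N_\ell>R$ at every level.*

*Proof.* See Appendix G.

When the hub is one mode and $J\ell$ divides $n$, the right side of (a) equals $R^*$ for boxes of size $J\ell$. For even $n$, part (b) shows that the last bound in Corollary 1(a) is the exact threshold of the algorithm. It remains to ask whether a different flattening could do much better.

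**Theorem 2** (Barrier). *Let $k=\min_iI_i\ge2$, and let $\Lambda$ be the largest $D_S$ that is smaller than $\sqrt D$. Let $\Phi$ be any linear flattening over $\mathbb C$, and let $\rho$ be its largest rank on rank-one tensors. Then every tensor $\mathcal W$ satisfies*
$$\operatorname{rank}\Phi(\mathcal W)\le\rho\Big[\big(1+C_Nk^{-1/2}\big)\sqrt D+C_N\Lambda\Big], \tag{7}$$
*where $C_N$ depends only on the order $N$.*

*Proof.* See Appendix H.

**Remark 1.** A flattening certifies only that the rank of $\mathcal W$ is at least $\operatorname{rank}\Phi(\mathcal W)/\rho$. The methods of [5]–[10] and Algorithm 1 all rely on a flattening with $\operatorname{rank}\Phi(\mathcal W)=R\rho$. The bracket in (7) limits every such method.

For side $k$ and fixed order $2t$, the bracket is $(1+O(k^{-1/2}))k^t$, which matches Corollary 1(b). For $k\times k\times n\times n$ kernels with $k\le n$, it is $kn+O(n\sqrt k+k^2)$, which matches Corollary 1(a) when $1\ll k\ll n$. The factor of two gained in [5] at order three therefore has no analogue at even order with equal sides.

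**Remark 2.** Suppose that the clients in [1] share three generic factor matrices and personalize the fourth. Their average then has rank $R$. In the range of Corollary 1(a), ACT with Algorithm 1 returns the averaged factors of AFM, up to order and scaling. If the clients instead have unrelated generic factors and their *total* rank is in this range, the average alone reveals every uploaded rank-one term up to scale.

## VII. Compression Rates

Table I evaluates Theorem 1 for the VGG8 layers of [1] at compression rate 2. The entries follow from the formulas, and no experiments were run. For conv 1, the hub is two modes of size 3, cut into three boxes of size 3, and $J=1$. The other rows use Corollary 1(a) with the larger channel mode as the hub.

**Table I. Guaranteed ranks for generic kernels**

| Layer | Dimension | Rank in [1] | Level $\ell$ | Guaranteed rank |
|---|---|---|---|---|
| conv 1 | 3×32×3×3 | 11 | 3 | 12 |
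| conv 2 | 32×64×3×3 | 90 | 2 | 96 |
| conv 3 | 64×128×3×3 | 186 | 2 | 192 |
| conv 4 | 128×256×3×3 | 378 | 2 | 384 |
| conv 5 | 256×256×3×3 | 569 | 4 | 576 |

The layer that needs the coupling is conv 5. Its matrix in (3) has 57,600 columns. Level 4 is the first that works, since Proposition 1(a) allows rank at most 559 at the lower levels.

For square $3\times3$ layers, the compression rate is $9n^2/(R(2n+6))$. As $n$ grows, the earlier limit $R\le2n$ requires a rate of at least $2.25$, whereas Corollary 1(a) covers every rate above $1.8$.

## VIII. Conclusion

In this paper, we showed that coupled unfoldings decompose generic convolution kernels beyond the limit of a single unfolding. We also showed that the unfolding rank is asymptotically the exact threshold of flattening-based decomposition for even-order tensors with equal sides. The guarantees concern exactly low-rank tensors: we do not bound condition numbers or compute best approximations. Theorem 2 is asymptotic in $k$, and the compression rate 1.5 that [1] also uses for $3\times3$ windows remains open.

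## Appendix

### A. Some Useful Results

We use the following standard facts [22]. All dimensions are computed over $\mathbb C$, which does not change the rank of any matrix.

**Fact 1.** A family of affine subspaces of codimension $e$, parametrized by a constructible set of dimension $p$, covers a set of codimension at least $e-p$. A constructible property that holds for generic $z$, for each fixed $w$, holds for generic $(z,w)$.

**Fact 2.** In a tensor space of dimension $m$, any $m$ or fewer generic rank-one tensors are linearly independent. This holds because rank-one tensors span the space.

**Fact 3.** For $m\ge2$, the line bundle $\mathcal O(e)$ on $\mathbb P^{m-1}$ has cohomology only in degree $0$ if $e\ge0$, only in degree $m-1$ if $e\le-m$, and none otherwise. On a product, cohomology is given by the Künneth formula.

**Fact 4.** The homology sheaves of the Koszul complex of a list of forms are supported on their zero scheme $Z$. The zeroth homology sheaf is $\mathcal O_Z$.

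### B. Proof of Lemma 1

Put $e=\lceil n/J\rceil$, so that $k(n-1)-(R-1)=e$ and $Je\ge n$.

Since $R\le kn$, we can split the terms into $k$ groups of size at most $n$ and give each group a different coordinate vector as its arm vector. The matrices $a_r\circ x_r^{(j)}$ are then independent, so they are independent generically. We may also assume that, for each $j$, the $x_r^{(j)}$ are nonzero and pairwise nonparallel.

*Step 1: The solutions.* For a solution of (2), write
$$a\circ x^{(j)}=\sum_r z_r^{(j)}\,a_r\circ x_r^{(j)}.$$
Suppose that $z^{(j)}$ has at most $n$ nonzero entries. The corresponding $a_r$ are independent, so the row space of the sum contains every corresponding $x_r^{(j)}$. The sum has rank one, so $z^{(j)}$ has exactly one nonzero entry.

Call arm $j$ *spread* if $z^{(j)}$ has more than $n$ nonzero entries. Reducing modulo $a$ gives
$$\sum_rz_r^{(j)}\,\bar a_r\circ x_r^{(j)}=0 .$$
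For a spread arm, the vectors $z_r^{(j)}\bar a_r$ span $\mathbb C^n/\langle a\rangle$. For fixed $a$ and $z^{(j)}$, the equation therefore imposes $k(n-1)$ independent linear conditions on the vectors of arm $j$. The class of $z^{(j)}$ varies in $\mathbb P^{R-1}$. Fact 1 now has two consequences.

- For a fixed $a$, the configurations in which arm $j$ can be spread have codimension at least $e\ge1$. Generically, no arm can be spread at any of $a_1,\dots,a_R$.
- As $a$ varies in $\mathbb P^{n-1}$, the configurations in which all arms can be spread together have codimension at least $Je-(n-1)\ge1$.

Thus, generically, every solution has an arm with a single nonzero coefficient, and $a$ is parallel to some $a_r$. Then no arm is spread. Since the $a_r$ are pairwise nonparallel, the solution is the $r$-th true point.

*Step 2: Reducedness.* By symmetry, consider the first point. A tangent vector to $Z$ there satisfies
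$$\dot a\circ x_1^{(j)}+a_1\circ\dot x^{(j)}\in\mathcal L_j\qquad\text{for all }j.$$
Let bars now denote reduction modulo $a_1$, and suppose that the class $u$ of $\dot a$ is nonzero. Then
$$u\circ x_1^{(j)}=\sum_{r\ge2}z_r^{(j)}\,\bar a_r\circ x_r^{(j)},\qquad z^{(j)}\ne0 .$$
If $z^{(j)}$ had at most $n-1$ nonzero entries, the corresponding $\bar a_r$ would be independent. Some $x_r^{(j)}$ with $r\ge2$ would then be parallel to $x_1^{(j)}$, which is excluded.

Hence the $z_r^{(j)}\bar a_r$ span the quotient, and each arm satisfies $k(n-1)$ independent linear conditions. Up to a common scalar, the tuple $(u,z^{(1)},\dots,z^{(J)})$ has $n-2+J(R-1)$ parameters. By Fact 1, such configurations have codimension at least $Je-(n-2)>0$.

Generically, therefore, $\dot a$ is a multiple of $a_1$, and $a_1\circ\dot x^{(j)}\in\mathcal L_j$. No arm is spread at $a_1$, so $\dot x^{(j)}$ is a multiple of $x_1^{(j)}$. The Zariski tangent space is zero, and the point is reduced. ∎

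### C. Proof of Lemma 2

Take a basis of each $\mathcal F_j$. Let $K_\bullet$ be the Koszul complex of these forms, twisted by $\mathcal O(1;\ell,\dots,\ell)$. Its term $K_p$ is a direct sum of line bundles
$$\mathcal O(1-p;\ \ell-p_1,\dots,\ell-p_J),\qquad \sum_jp_j=p,\quad 0\le p_j\le\ell+k-1 .$$

Every arm degree is at least $-(k-1)$, so the arms contribute cohomology only in degree zero. Applying Fact 3 to the hub, $H^q(K_p)$ can be nonzero only in two cases:

- $q=0$ and $p\le1$;
- $q=n-1$ and $p\ge n+1$.

Consider the spectral sequence $E_1^{-p,q}=H^q(K_p)\Rightarrow\mathbb H^{q-p}(K_\bullet)$. Terms of the second kind have total degree at most $-2$. They neither lie in degree zero nor map to it. Hence
$$\mathbb H^0(K_\bullet)=\operatorname{coker}\big(H^0(K_1)\to H^0(K_0)\big).$$
Here $H^0(K_0)=\mathcal P_\ell$, and the image is spanned by the products $gf$ in (3). The cokernel is thus dual to $\mathcal N_\ell$.

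By Fact 4, the homology sheaves of $K_\bullet$ have finite support and so have no higher cohomology. The other spectral sequence gives
$$\mathbb H^0(K_\bullet)=H^0\big(\mathcal O_Z(1;\ell,\dots,\ell)\big),$$
whose dimension is the length of $Z$. ∎

### D. Proof of Lemma 3

Suppose that $\dim\mathcal L_j=R$ for all $j$. For each $r$, choose a bilinear form in $(a,x^{(1)})$ that vanishes at every true point except the $r$-th. Multiplying it by a suitable monomial in the arm variables gives $p_r\in\mathcal P_\ell$ with $\mathrm{ev}_s(p_r)\ne0$ exactly when $s=r$. The $\mathrm{ev}_r$ are therefore independent, and it suffices to prove $\dim\mathcal N_\ell\le R$.

*Step 1: One good configuration.* Let $R=R^*$, and assign $c(n_i)$ terms to box $i$. Choose their hub vectors as generic rank-one tensors supported on that box, and choose their arm vectors generically.

If $n_i\ge2$, Fact 2 shows that Lemma 1 applies inside the box. Each arm has
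$$kn_i-c(n_i)=\lceil n_i/J\rceil+k-1\le\ell+k-1$$
equations there. By Lemma 2, the null space (3) of the box has dimension $c(n_i)$. If $n_i=1$, then $c(n_i)=0$ and every bilinear form on the box is an equation, so the same conclusion holds.

Each $\mathcal L_j$ is the direct sum of its parts in the boxes, and so is each $\mathcal F_j$. The space $\mathcal P_\ell$ also splits over the boxes, because it is linear in $a$. Multiplication by a monomial in the arm variables respects this splitting. The matrix in (3) is therefore block diagonal, and
$$\dim\mathcal L_j=\dim\mathcal N_\ell=\sum_ic(n_i)=R^* .$$

*Step 2: Generic configurations.* On the Zariski-open set of factors where every $\mathcal L_j$ has dimension $R^*$, bases of the $\mathcal F_j$ can locally be chosen as regular functions of the factors. The condition $\dim\mathcal N_\ell\le R^*$ is a lower bound on the rank of a matrix, so it is open there. By Step 1 it holds somewhere. It therefore holds generically.

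*Step 3: Smaller ranks.* If $R<R^*$, add generic terms until there are $R^*$. This can only enlarge $\mathcal N_\ell$, so each $\varphi$ in the original null space has the form $\sum_{r\le R^*}\gamma_r\mathrm{ev}_r$. For $r>R$, the polynomial $p_r$ of the enlarged configuration is one of the original products $gf$. Hence $\varphi(p_r)=0$, which gives $\gamma_r=0$. ∎

### E. Proof of Theorem 1

The $j$-th unfolding factors as $U_jV_j^{\mathsf T}$. The columns of $U_j$ are the $a_r\circ x_r^{(j)}$, and those of $V_j$ are generic rank-one tensors in a space of dimension $D/(nk)\ge R$. By Lemma 3 and Fact 2, both matrices have rank $R$. The unfolding thus has rank $R$ and column space $\mathcal L_j$. This justifies Step 1 and shows that $\mathcal W$ has rank $R$.

Generically, all arm vectors have a nonzero first coordinate, and the ratios $\lambda_r=x_{r,2}^{(1)}/x_{r,1}^{(1)}$ are distinct. By Lemma 3 and (4), $\pi_1$ is injective on $\mathcal N_\ell$, and $M\,\mathrm{ev}_r=\lambda_r\mathrm{ev}_r$. Step 3 therefore returns the $\mathrm{ev}_r$ up to scale.

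The values of $\mathrm{ev}_r$ on the monomials $a_i\prod_j(x_1^{(j)})^\ell$ give $a_r$ up to scale. Replacing one factor $x_1^{(j)}$ by $x_s^{(j)}$ gives the arm vectors. The system in Step 5 has a unique solution, since the $a_r\circ x_r^{(1)}$ are independent.

For uniqueness, take any solution of (2). Its evaluation functional is a nonzero element of $\mathcal N_\ell$, and it satisfies the analogue of (4). Since $\pi_1$ is injective, the functional is an eigenvector of $M$. The solution is therefore one of the $R$ true points.

In any other decomposition with $R$ terms, the products of hub and arm vectors form a basis of each $\mathcal L_j$, because the unfoldings have rank $R$. Its terms thus give $R$ distinct solutions of (2). These are the true points, and Step 5 fixes the remaining factors.

Apart from the eigendecomposition, all steps are linear algebra on matrices of size $\operatorname{poly}(D,ns_\ell^J)$. For rational factors the $\lambda_r$ are rational, and they can be found in polynomial time by factoring the characteristic polynomial [23]. ∎

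### F. Proof of Corollary 1

We use the bound $s_\ell\le\min\{k^\ell,(\ell+1)^{k-1}\}$.

*(a)* Take $J=2$, so that $D/(nk)=km$. Cut the hub into intervals of length $2\ell$, with the last possibly shorter. Their capacities add up to the right side of (5). For fixed $k$ and $\ell=O(n)$, the size $ns_\ell^2$ is polynomial in $n$.

*(c)* Take $J=1$, so that a box of size $n_i$ has capacity $(k-1)(n_i-1)$. Intervals of length at most $\ell$ give
$$R^*=(k-1)\big(n-\lceil n/\ell\rceil\big)\ge(1-1/\ell)(n-1)(k-1). \tag{8}$$
Theorem 1 proves the statement about tensors.

For the statement about subspaces, distribute the $s$ planted matrices among the boxes within their capacities. In each box, use part of a configuration from Lemma 1, so that the solutions are reduced and are exactly the planted ones. Then add generic matrices until the subspace $\mathcal L$ of the box has dimension $c(n_i)$.

Before each addition, $\dim\mathcal L+n_i+k-1<n_ik$. The cone of matrices of rank at most one has dimension $n_i+k-1$, as do its tangent spaces at the planted points. A generic matrix therefore lies outside the sum of $\mathcal L$ with any of these sets. Adding it creates no new solution and no new tangent vector.

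Lemma 2 and Steps 1–2 of Appendix D now give $\dim\mathcal N_\ell=s$ generically when $R=R^*$. Removing generic matrices can only shrink $\mathcal N_\ell$, which always contains the $s$ independent evaluations. The extraction proceeds as in Appendix E.

*(b)* Let $g=\lceil3/\varepsilon\rceil$ and $\ell=g$, and assume $k^t>g^g$. Take the first $t-1$ modes as the hub, so that $D/(nk)=k^t$.

If $k\ge g$, take $J=1$. Cut the first hub mode into intervals of length at most $g$, and the other hub modes into single indices. By (8),
$$R^*\ge k^{t-2}(1-1/g)(k-1)^2\ge(1-\varepsilon)k^t,$$
and $s_\ell\le k^g$.

If $k<g$, then $t>g$, and we take $J=g$ arms. Let $u$ be least with $k^u\ge g$. Then $u\le t-1$ and $m:=k^u<g^2=J\ell$. Use boxes that contain the first $u$ modes in full and one index of each other hub mode. Then
$$1-\frac{R^*}{k^t}=\frac{\lceil m/g\rceil+k-1}{km}\le\frac1{gk}+\frac1m\le\varepsilon .$$
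In this case $s_\ell^J$ is bounded in terms of $\varepsilon$ alone. ∎

### G. Proof of Proposition 1

*(a)* Generically, $\dim\mathcal F_j=kn-R$. Counting the rows and columns of the matrix in (3) gives
$$R=\dim\mathcal N_\ell\ge ns_\ell^J-J(kn-R)s_{\ell-1}s_\ell^{J-1}.$$
Divide by $Js_{\ell-1}s_\ell^{J-1}$ and use $s_\ell/s_{\ell-1}=(k+\ell-1)/\ell$.

*(b)* The set $Z$ is nonempty and is cut out by fewer equations than the ambient dimension $n-1+J(k-1)$. It is therefore infinite. If $\dim\mathcal N_\ell$ were $R$, the independent functionals $\mathrm{ev}_r$ would form a basis. The argument of Appendix E would then show that $Z$ has only $R$ points. ∎

### H. Proof of Theorem 2

For $z=(z_1,\dots,z_N)$, write $\Phi(z)=\Phi(z_1\circ\dots\circ z_N)$. Below, $C$ denotes constants depending only on $N$, and $\delta=k^{-1/2}$.

*Step 1: Splitting the flattening.* This step is from [18]. Choose a point $z^0$ where $\Phi$ has rank $\rho$. Some $\rho$ columns remain a basis of the column space nearby, so $\Phi(z^0+z)=U(z)V(z)$ with analytic factors of inner dimension $\rho$. Taking the Taylor terms of degree exactly one in every $z_i$ gives
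$$\Phi(z)=\sum_{S\subseteq\{1,\dots,N\}}U_S(z)V_S(z). \tag{9}$$
Here $U_S$ has $\rho$ columns and is multilinear in the modes of $S$. The matrix $V_S$ has $\rho$ rows and is multilinear in the other modes.

To *discard* a space of column vectors, we multiply $\Phi$ and all $U_S$ on the left by a matrix with that kernel. Spaces of row vectors are discarded on the right. This preserves (9) and the bound $\operatorname{rank}\Phi(z)\le\rho$. It lowers $\operatorname{rank}\Phi(\mathcal W)$ by at most the dimension discarded.

If $D_S<\sqrt D$, discard the span of the columns of all $U_S(z)$, which has dimension at most $\rho\Lambda$. If $D_S>\sqrt D$, do the same for the rows of $V_S$. At a total cost of $C\rho\Lambda$, only the sets with $D_S=\sqrt D$ remain in (9). From now on, $S$ ranges over these sets. None of them contains another.

*Step 2: Removing overlaps.* For a point $w$, let $\mathcal C(w)$ be the span of the columns of all $U_S(z)$ for which $z_i=w_i$ in at least one mode $i\in S$. Define $\mathcal R(w)$ likewise from the rows of the $V_S(z)$, using modes $i\notin S$. By multilinearity, both spaces have dimension at most $C\rho\sqrt D/k$.

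The sum of the generic ranks of all $U_S$ and $V_S$ is at most $C\rho$. As long as discarding some pair $\mathcal C(w),\mathcal R(w)$ lowers this sum by more than $\delta\rho$, discard that pair. The process stops after at most $C/\delta$ rounds, at a total cost of $C\rho\sqrt D/(k\delta)$. Afterwards, for every $w$ and $S$, a generic $z$ satisfies
$$\dim\big(\operatorname{col}U_S(z)\cap\mathcal C(w)\big)\le\delta\rho,\qquad \dim\big(\operatorname{row}V_S(z)\cap\mathcal R(w)\big)\le\delta\rho. \tag{10}$$

*Step 3: The ranks nearly add.* Let $\rho_S$ be the generic rank of $U_S(z)V_S(z)$. Fix $S$, and let $w$ agree with $z$ outside $S$. Every $S'\ne S$ has a mode outside $S$, so $\operatorname{col}U_{S'}(z)\subseteq\mathcal C(w)$. The matrix $U_S(z)$ depends only on the modes in $S$. By (10) and Fact 1, for generic $z$ its column space meets the sum of the other column spaces in dimension at most $\delta\rho$. The same holds for the row spaces of the $V_S(z)$.

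Write $U_SV_S=P_SM_SQ_S$, where $P_S$ is a column basis of $U_S$ and $Q_S$ is a row basis of $V_S$. Then $M_S$ has rank $\rho_S$, and
$$\Phi(z)=P\operatorname{diag}(M_S)\,Q,$$
where $P$ concatenates the $P_S$ and $Q$ stacks the $Q_S$. The kernel of $P$ and the left kernel of $Q$ have dimension at most $C\delta\rho$. Since $\operatorname{rank}\Phi(z)\le\rho$, Sylvester's rank inequality gives
$$\sum_S\rho_S\le(1+C\delta)\rho. \tag{11}$$

*Step 4: The column space of $V_S$ is nearly constant.* Let $K(z)\subseteq\mathbb C^\rho$ be the left kernel of $V_S(z)$, with generic dimension $\kappa$. Take generic $z,z'$ that differ in one mode $i\notin S$. Let $z''$ have $z_i+z_i'$ in that mode, so that $V_S(z'')=V_S(z)+V_S(z')$.

The rows of $V_S(z')$ lie in $\mathcal R(w)$ whenever $w_i=z_i'$. By (10), the row spaces of $V_S(z)$ and $V_S(z')$ meet in dimension at most $\delta\rho$. For $u\in K(z'')$, the vector $uV_S(z)=-uV_S(z')$ lies in this intersection. Since $\dim K(z'')\ge\kappa$, it follows that
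$$\dim\big(K(z)\cap K(z')\big)\ge\kappa-\delta\rho .$$
Equivalently, $\operatorname{col}V_S(z)$ has dimension at most $\delta\rho$ modulo $\operatorname{col}V_S(z')$.

Changing the modes one at a time gives the bound $N\delta\rho$ for a generic pair of points. Fix a generic $w$, and let $\Pi$ be a projection of $\mathbb C^\rho$ onto $\operatorname{col}V_S(w)$. For generic $z$, and hence for all $z$,
$$\operatorname{rank}\big((I-\Pi)V_S(z)\big)\le N\delta\rho,\qquad \operatorname{rank}\big(U_S(z)\Pi\big)=\operatorname{rank}\big(U_S(z)V_S(w)\big)\le\rho_S. \tag{12}$$
The last inequality holds because $U_S$ and $V_S$ depend on disjoint modes.

*Step 5: Summing.* Let $e_\alpha$ and $e_\beta$ run over the coordinate rank-one tensors in the modes inside and outside $S$. There are $\sqrt D$ of each. The contribution of $S$ to $\Phi(\mathcal W)$ is
$$\sum_{\alpha,\beta}\mathcal W_{\alpha\beta}\,U_S(e_\alpha)\,\Pi\, V_S(e_\beta)+\sum_{\alpha,\beta}\mathcal W_{\alpha\beta}\,U_S(e_\alpha)(I-\Pi)V_S(e_\beta).$$
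By (12), the first sum has a column space of dimension at most $\rho_S\sqrt D$. The second has a row space of dimension at most $N\delta\rho\sqrt D$.

Summing over $S$, using (11) and adding back the discarded dimensions, we obtain
$$\operatorname{rank}\Phi(\mathcal W)\le(1+C\delta)\rho\sqrt D+\frac{C\rho\sqrt D}{k\delta}+C\rho\Lambda .$$
With $\delta=k^{-1/2}$, this is (7). ∎
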